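# Partial Monitoring against a Corruptor Who Partially Sees the Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corruption-robust guarantees known for partial monitoring assume that the adversary corrupts a round without seeing the learner's current action. This paper determines what happens when the adversary sees part of the action, namely its block in an arbitrary partition of the action set. Nontrivial globally observable games, equipped with a partition, fall into four levels. If at most $C$ of the $T$ rounds are corrupted, the adversarial minimax regret is the classical rate plus $C$, $C\log(2+T^{2/3}/C)$, $C\log(2+T/C)$ or $\sqrt{CT}$, according to the level. Both logarithms disappear in the stochastic regime. If $C$ bounds only the expected number of corruptions, the additional terms are $C$, $C+(CT)^{2/5}$, $\sqrt{CT}$ and $\sqrt{CT}$ in both regimes. All these rates are tight up to game-dependent constants. We also give best-of-both-worlds algorithms. At levels 3 and 4, adversarial robustness forces regret of order $C\log T$ on an uncorrupted stochastic instance, although $O(C+\log T)$ is attainable without it.

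## 1 Introduction

Partial monitoring (PM) models repeated decisions in which the loss and the feedback are specified separately. A game consists of a loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in\Sigma^{k\times d}$, where $\Sigma$ is a finite alphabet. In each of $T\ge3$ rounds, an opponent picks an outcome $x_t\in[d]$ and the learner picks an action $A_t\in[k]$. The learner loses $\mathcal L_{A_tx_t}$ and, if the round is not corrupted, sees only $\Phi_{A_tx_t}$. The regret is

$$R_T=\max_{a\in[k]}\ \mathbb E\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{ax_t}).$$

The outcomes are i.i.d. from an unknown $\nu^*$ in the *stochastic regime*, and they may depend arbitrarily on the past in the *adversarial regime*. In both regimes, the minimax regret is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2011; Lattimore and Szepesvári, 2020).

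Tsuchiya et al. (2023) gave the first best-of-both-worlds (BOBW) algorithms for PM. These nearly attain the minimax rate in the adversarial regime and have polylogarithmic regret on fixed stochastic instances. They also introduced corruptions to PM, through an adversary who alters the outcome without knowing $A_t$.

In practice, a corruptor often knows something about $A_t$. A spammer sees whether a message was delivered, but may not see whether it was also audited. Such intermediate cases are natural in PM, because two actions can look alike from outside and return different feedback. This leads to our question: *how does the cost of corruption depend on what the corruptor sees?*

**Table 1.** The term that corruption adds to the classical minimax rate. Definition 2 gives the levels. A hard budget bounds the number of corrupted rounds surely, and an expected budget bounds its mean. All entries are zero when $C=0$.

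| level | hard budget, stochastic | hard budget, adversarial | expected budget, either regime |
|---|---|---|---|
| 1 | $C$ | $C$ | $C$ |
| 2 | $C$ | $C\log(2+T^{2/3}/C)$ | $C+(CT)^{2/5}$ |
| 3 | $C$ | $C\log(2+T/C)$ | $\sqrt{CT}$ |
| 4 | $\sqrt{CT}$ | $\sqrt{CT}$ | $\sqrt{CT}$ |

### 1.1 Contribution of This Study

We let the corruptor see the block of $A_t$ in a given partition of $[k]$, and we prove the classification in Table 1. It covers every partition and allows degenerate and duplicate actions. To our knowledge, it is the first classification of PM under action-dependent corruption. It has three consequences.

First, the stochastic and adversarial minimax rates no longer coincide. This already happens for two-armed bandits with a corruptor who sees the arm, where the rates are $\sqrt T+C$ and $\sqrt T+C\log(2+T/C)$.

Second, a new exponent appears between the blind corruptor and the fully informed one. A costly audit that the corruptor cannot detect can reduce $\sqrt{CT}$ to $C+(CT)^{2/5}$, even when it has no effect on the classical rate (Example 3).

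Third, the level decides whether BOBW has a price. At levels 1 and 2, one algorithm achieves $O(\log T+C)$ stochastic regret and $O(T^{2/3}+C)$ adversarial regret without knowing $C$. At levels 3 and 4, adversarial robustness raises the stochastic regret from $O(\log T+C)$ to $\Theta((C+1)\log T)$ on some instances.

Our constants depend on the game and the partition, and we do not optimize their dependence on $k$.

### 1.2 Technical Summary

The adversarial upper bounds come from one algorithm, which keeps a weight $w\in(0,1]$ for each comparator. Its estimator has two scales. One is the inverse probability of an *action*, which controls the variance. The other is the inverse probability of a *block*, which controls the effect of a corruption. We bound the second by a function $h(w)$. A hard budget then costs $C\int_0^1h$, whereas an expected budget costs $Ch(0)$. At level 2, the algorithm uses a cheap but exposed estimator for large weights and a noisy but hidden one for small weights.

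For the lower bounds, the corruptor imitates another outcome distribution whenever it sees the learner explore. At level 2, the two distributions must be close enough to escape the hidden audits. This restriction produces the exponent $2/5$.

### 1.3 Related Work

The BOBW bounds of Tsuchiya et al. (2023) were sharpened by Tsuchiya et al. (2024) and Tsuchiya and Ito (2024), who keep the corruptor blind. In bandits, blind corruptors were studied by Lykouris et al. (2018) and Gupta et al. (2019), and attacks after seeing the arm by Jun et al. (2018) and Liu and Shroff (2019). For adversarial bandits with the latter kind of corruption, Yang et al. (2020) proved $O(\sqrt{kT\log k}+kC\log T)$. Liu et al. (2024) compared the two kinds in linear bandits, and Di and Gu (2026) settled the remaining adversarial rate there up to logarithms. Our results show that a logarithm multiplying $C$ is necessary.

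Several of our tools are borrowed. Sampling from a stationary distribution on the neighborhood graph is due to Foster and Rakhlin (2012), and moving mass to degenerate actions to Lattimore and Szepesvári (2019). The potential argument follows Cesa-Bianchi and Lugosi (2003). Bonuses that cancel bias, including fixed-point versions, appear in Foster et al. (2020), Zimmert and Lattimore (2022) and Liu et al. (2024). We use self-bounding as in Wei and Luo (2018) and Zimmert and Seldin (2021), and geometric time windows as in the lower bound of Auer and Chiang (2016).

## 2 Background

**Notation.** Let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$, and let $\ell_a$ be row $a$ of $\mathcal L$. The gap of $a$ is $\Delta_a(\nu)=\ell_a^\top\nu-\min_c\ell_c^\top\nu$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide constants that depend only on the game and the partition.

**Partial Monitoring.** The cell of $a$ is $\mathcal C_a=\{\nu\in\mathcal P_d:\Delta_a(\nu)=0\}$, and $a$ is Pareto optimal if $\dim\mathcal C_a=d-1$. Let $\Pi$ contain one action for each Pareto optimal loss vector. The game is trivial if $|\Pi|=1$. In the stochastic regime, let $a^*\in\Pi$ be optimal and put $\Delta_{\min}=\min_{a\in\Pi\setminus\{a^*\}}\Delta_a(\nu^*)$.

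An *edge* is an ordered pair $e=(a,a')$ in $\Pi$ with $\dim(\mathcal C_a\cap\mathcal C_{a'})=d-2$. For such an edge, put

$$u_e=\ell_a-\ell_{a'},\qquad D_e=\{c:\ell_c=\ell_a\},\qquad N_e=\{c:\ell_c\text{ lies on the segment }[\ell_a,\ell_{a'}]\}.$$

We use the following standard geometry. Appendix A contains all proofs not given in the main text.

**Lemma 1.**

(a) The cells of $\Pi$ cover $\mathcal P_d$. For $a\in\Pi$, we have $\mathcal C_a=\{\nu\in\mathcal P_d:u_e^\top\nu\le0\text{ for all }e\text{ leaving }a\}$.

(b) For each edge $e$, some $\mu\in\mathcal P_d$ with full support has $N_e$ as its set of optimal actions.

(c) There are $\kappa_{eb}\ge0$ such that $\ell_a-\ell_b\le\sum_{e\text{ leaving }a}\kappa_{eb}u_e$ coordinatewise, for all $a,b\in\Pi$.

(d) Let $a,b\in\Pi$, $\nu\in\mathcal C_a$ and $\nu'\in\mathcal C_b$. Then some path from $a$ to $b$ uses only edges $(c,c')$ for which $\mathcal C_c\cap\mathcal C_{c'}$ meets the segment $[\nu,\nu']$.

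**Loss Difference Estimation.** A *witness* for $e$ is a function $g_e:[k]\times\Sigma\to\mathbb R$ with $\sum_cg_e(c,\Phi_{cx})=u_e(x)$ for all $x$. It is *supported on* $W$ if $g_e(c,\cdot)=0$ for $c\notin W$. A *family* has one witness for each edge, and it is *local* if each $g_e$ is supported on $N_e$. The game is globally observable if a family exists, and locally observable if a local family exists.

Trivial games have zero minimax regret. Games that are not globally observable have linear minimax regret even without corruption. We therefore assume that the game is nontrivial and globally observable. Put $R^\circ=\sqrt T$ if it is locally observable, and $R^\circ=T^{2/3}$ otherwise. We use one result from the classical theory: every algorithm has regret $\Omega(R^\circ)$ on some uncorrupted stochastic instance (Lattimore and Szepesvári, 2020, Chapter 37).

**Action-Dependent Corruptions.** Fix a partition of $[k]$ into *blocks*, known to the learner. Round $t$ proceeds as follows.

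1. The outcome $x_t$ is chosen, and the learner draws $A_t\sim p_t$.
2. The opponent learns the block of $A_t$ and nothing else about this draw. It chooses $z_t\in\{0,1\}$ and a report $\tilde\Phi_t:[k]\to\Sigma$. If $z_t=0$, the report must be $\tilde\Phi_t(c)=\Phi_{cx_t}$.
3. The learner loses $\mathcal L_{A_tx_t}$ and sees $\sigma_t=\tilde\Phi_t(A_t)$. The opponent then learns $A_t$.

Let $Z=\sum_tz_t$, and let $C\in\{0,\dots,T\}$. A *hard budget* requires $Z\le C$, and an *expected budget* requires $\mathbb EZ\le C$. The learner knows $T$ and, unless we say otherwise, $C$.

The corruptor of Tsuchiya et al. (2023) corresponds to a single block, an expected budget, and reports $\Phi_{c\tilde x_t}$ obtained by replacing the outcome. They charge a replacement by the change it makes in the losses, which is comparable to our unit charge when the columns of $\mathcal L$ are distinct. They also measure regret on the replaced outcomes. This changes it by at most $2\mathbb EZ$ and explains why their bounds can be sublinear in $C$. Our lower bounds use only outcome replacement, and our upper bounds allow arbitrary reports.

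**Definition 2.** Let $\overline W$ denote the union of the blocks that meet $W$. Put

$$W_e^1=N_e\cap\overline{D_e}\ \subseteq\ W_e^2=\overline{D_e}\ \subseteq\ W_e^3=\overline{N_e}\ \subseteq\ W_e^4=[k].$$

A family has *type* $i$ if each $g_e$ is supported on $W_e^i$. The *level* is the least $i$ for which a family of type $i$ exists.

Local families have type 3, and families of type 1 are local.

**Example 3.** The outcomes are ham and spam. *Deliver* has loss vector $(0,\frac12)$ and gives no feedback. *Quarantine* has loss $(\frac12,0)$ and reveals the outcome. *Deliver and audit* has loss $(\frac12,1)$ and also reveals the outcome. This game is locally observable. Its level is 1 if the sender sees nothing, 2 if the sender sees only whether the message was delivered, and 3 if the sender sees the action. In the last case, removing the feedback from quarantine gives level 4.

**Theorem 4.** For every nontrivial globally observable game and every partition, the minimax regret is $\Theta(R^\circ+P)$, where $P$ is the corresponding entry of Table 1.

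The upper bounds are Theorem 8 and Proposition 9(a), and the lower bounds are Theorem 12. Bernoulli bandits with singleton blocks have level 3, which gives the bandit rates stated in Section 1.1.

## 3 Potential-Based Framework

This section builds the algorithm used in Sections 4 and 5.

**Sampling Distribution.** Let $w\in(0,1]^\Pi$ be a weight vector, and put $\bar\kappa=\sum_{e,b}\kappa_{eb}>0$. Consider the Markov chain on $\Pi$ that moves along $e$ with probability $\lambda_e=\sum_bw_b\kappa_{eb}/\bar\kappa$ and otherwise stays in place. Let $\pi$ be a stationary distribution. For $e=(a,a')$, write $\pi_e=\pi_a$ and $F_e=\pi_e\lambda_e$. The total flow is $v=\sum_eF_e\le1$.

**Lemma 5.** We have $\sum_eF_eu_e=0$, and $v\le2(1-\pi_a)$ for every $a\in\Pi$. Moreover, some $q\in\mathcal P_k$ satisfies $\sum_cq_c\ell_c=\sum_a\pi_a\ell_a$ and, for every edge $e$,

$$q_c\ge\frac{\pi_e}{2k}\quad(c\in D_e),\qquad q_c\ge\frac{F_e}{4k}\quad(c\in N_e).$$

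Given parameters $\theta\in[0,1]$ and $\epsilon\in(0,1]$, the learner samples from

$$p=(1-\gamma)q+\frac\gamma k\mathbf 1,\qquad\gamma=\frac{\theta v+\epsilon}4\le\frac12.\tag{1}$$

**Estimator.** Fix once and for all one family of each available type, and one local family if there is one. Each comparator $b\in\Pi$ uses one of these, and the choice may depend on $w_b$. Define

$$G_b(c,\sigma)=\sum_e\pi_e\kappa_{eb}\,g_e(c,\sigma),\qquad r_b=\frac{G_b(A,\sigma)}{p_A},\tag{2}$$

where $A\sim p$ and $\sigma$ is the reported symbol. With truthful feedback on outcome $x$, the mean of $r_b$ is $y_b(x)=\sum_e\pi_e\kappa_{eb}u_e(x)$, whichever family is used. Lemmas 1(c) and 5 give

$$\sum_cp_c\mathcal L_{cx}-\mathcal L_{bx}\le y_b(x)+\gamma,\qquad\sum_bw_by_b(x)=0.\tag{3}$$

Let $M_{bc}=\max_\sigma|G_b(c,\sigma)|$ and $M_b=\sum_cM_{bc}$. The two scales of the estimator are

$$m_b=\max_c\frac{M_{bc}}{p_c},\qquad\bar m_b=\max_{\text{blocks }J}\frac{\sum_{c\in J}M_{bc}}{\sum_{c\in J}p_c}\le m_b.$$

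**Lemma 6.** There is a game-dependent $K\ge1$ such that $M_b\le K$, $\sum_bw_bM_b\le Kv$ and $m_b\le K/(\theta w_b+\epsilon)$. In addition:

- if $b$ uses a local family, then $m_b\le K/(w_b+\epsilon)$;
- if $b$ uses a family of type 3, then $\bar m_b\le K/(w_b+\epsilon)$;
- if $b$ uses a family of type 1 or 2, then $\bar m_b\le K$.

**Weights.** The remaining parameters are numbers $\beta>0$ and $B\ge0$, and continuous functions $s,h:[0,1]\to(0,\infty)$. We require that $h$ is nonincreasing, that $s$ is nondecreasing, and that $s(w')\le4s(w)$ whenever $w'\le2w$. Define $f:\mathbb R\to(0,1]$ by $f(X)=1$ for $X\ge0$, and by

$$X=-\beta\int_{f(X)}^1\frac{dw}{w\,s(w)}\qquad\text{for }X<0.$$

Thus $f$ is continuous and nondecreasing, and $f'=f\,s(f)/\beta$ on $(-\infty,0)$.

> **Algorithm 1.** Start with $S_{0b}=\rho_{0b}=0$ for $b\in\Pi$. In round $t$:
>
> 1. Let $\rho_{tb}$ be the least $\rho\ge\rho_{t-1,b}$ with $h(f(S_{t-1,b}+2B\rho))\le\rho$.
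> 2. Set $w_{tb}=f(S_{t-1,b}+2B\rho_{tb})$, and compute $p_t$ by (1).
> 3. Draw $A_t\sim p_t$, compute $r_{tb}$ by (2), and set $S_{tb}=S_{t-1,b}+r_{tb}$.

By continuity, $\rho_{tb}$ exists and satisfies $h(w_{tb})\le\rho_{tb}\le h(0)$. The first inequality is an equality whenever $\rho_{tb}>\rho_{t-1,b}$.

**Lemma 7.** Run Algorithm 1 on an interval $\mathcal I$ of rounds, where the event $t\in\mathcal I$ is determined before round $t$. Suppose that, in every round and for every $b$,

$$s(w_b)\,m_b\le\beta/8\qquad\text{and}\qquad\bar m_b\le h(w_b).\tag{4}$$

Put $Z_{\mathcal I}=\sum_{t\in\mathcal I}z_t$ and $\xi_t=\frac4\beta\sum_bw_{tb}\,s(w_{tb})\,m_{tb}M_{tb}$. Conditionally on the history before $\mathcal I$, the expected regret on $\mathcal I$ against any $a\in\Pi$ is at most

$$k\beta\int_0^1\frac{dw}{s(w)}+\mathbb E\sum_{t\in\mathcal I}(\gamma_t+\xi_t)+\begin{cases}5kC\int_0^1h&\text{if }B=C\text{ and the budget is hard},\\[2pt]5k\,h(0)\,\mathbb EZ_{\mathcal I}&\text{if }B=0.\end{cases}$$

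We call the four contributions the *penalty*, *exploration*, *stability* and *corruption* terms. By Lemma 1(a), comparators in $\Pi$ suffice to bound $R_T$.

## 4 Minimax Upper Bounds

This section proves the upper bounds in Theorem 4.

### 4.1 Proposed Algorithm

Fix $\Gamma\in[R^\circ,T]$, to be tuned below. Run Algorithm 1 with $\theta=0$, $\epsilon=\Gamma/T$ and $\beta=8K\Gamma$. Take $B=C$ for a hard budget and $B=0$ for an expected budget.

*Locally observable games of level 2.* Put $\omega=\min\{1,\Gamma^{3/2}/T\}$. Comparator $b$ uses the local family when $w_b>\omega$, and the family of type 2 otherwise. Set

$$s(w)=\min\{1,\ \omega+w^2/\omega\},\qquad h(w)=\frac{2K}{w+\omega}.$$

*All other games.* Use a single family whose type is the level, and choose it to be local if the game is locally observable. This is possible because such a game has level 1 or 3. Set $s\equiv1$. Take $h\equiv K$ at levels 1 and 2, $h(w)=K/(w+\epsilon)$ at level 3, and $h\equiv K/\epsilon$ at level 4.

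### 4.2 Regret Analysis

**Theorem 8.** In the adversarial regime, with either kind of budget, a suitable $\Gamma$ gives $R_T=O(R^\circ+P)$, where $P$ is the entry of Table 1.

**Proof.** Since $\Gamma\ge\sqrt T$, we have $s(w_b)m_b\le KT/\Gamma\le\beta/8$. Lemma 6 gives $\bar m_b\le h(w_b)$ in every case. Hence Lemma 7 applies.

**[Bounding the penalty and exploration terms]** Both choices of $s$ satisfy $\int_0^1dw/s(w)\le3$, because $\int_0^\infty\omega\,dw/(\omega^2+w^2)<2$. Also $\sum_t\gamma_t\le\Gamma$. Both terms are therefore $O(\Gamma)$.

**[Bounding the stability term]** It suffices to show that $w_bs(w_b)m_b\le2K\Gamma^2/T$, since this gives $\sum_t\xi_t=O(\Gamma)$. There are three cases.

- If $b$ uses a local family, the left side is at most $K\le K\Gamma^2/T$.
- If the game is not locally observable, it is at most $KT/\Gamma\le K\Gamma^2/T$, because $\Gamma\ge T^{2/3}$.
- Otherwise $w_b\le\omega$ and $s(w_b)\le2\omega$, so it is at most $2\omega^2KT/\Gamma\le2K\Gamma^2/T$.

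**[Bounding the corruption term]** We have shown that $R_T\lesssim\Gamma+C\int_0^1h$ for a hard budget, and $R_T\lesssim\Gamma+Ch(0)$ for an expected budget.

When $h\equiv K$, take $\Gamma=R^\circ$.

For a locally observable game of level 2, we have $\int_0^1h\lesssim\log(2+T/\Gamma^{3/2})$ and $h(0)\lesssim1+T/\Gamma^{3/2}$. Take $\Gamma=\max\{R^\circ,C\}$ for a hard budget, and $\Gamma=\max\{R^\circ,(CT)^{2/5}\}$ for an expected budget.

At level 3 with a hard budget, $\int_0^1h=K\log(1+T/\Gamma)$, and we take $\Gamma=\max\{R^\circ,C\}$.

In the remaining cases $h\le KT/\Gamma$, and we take $\Gamma=\max\{R^\circ,\sqrt{CT}\}$. ∎

In the stochastic regime, the learner may discard an action permanently. This removes the logarithms.

**Proposition 9.** Consider the stochastic regime with a hard budget.

(a) If the level is at most 3, some algorithm has $R_T=O(R^\circ+C)$.

(b) At every level, some algorithm has $R_T=O(\log T/\Delta_{\min}^2+C/\Delta_{\min})$ whenever $\Delta_{\min}>0$.

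## 5 Best-of-Both-Worlds Upper Bounds

This section adds a stochastic guarantee by restarting Algorithm 1 according to its accumulated flow.

### 5.1 Proposed Algorithm

Fix a family of type $i$. Put $\alpha=1$ if it is local and $\alpha=2$ otherwise. Set $B=0$ if $i\le2$, and $B=C$ if $i\ge3$. With $\Lambda(Q)=1+\log(1+T/Q)$, define

$$\varphi(Q)=\sqrt{Q\Lambda(Q)}+\mathbb 1[\alpha=2]\,(Q^2\Lambda(Q))^{1/3}+\mathbb 1[i=4]\,\sqrt{CQ\Lambda(Q)},\qquad\varphi(0)=0.$$

The function $Q\Lambda(Q)$ is increasing and concave, and hence so is $\varphi$. For $j\ge0$, let $\Gamma_j=3\cdot2^j(B+1)\Lambda(B+1)$, and define $Q_j$ by $\varphi(Q_j)=\Gamma_j$.

> **Algorithm 2.** For $j=0,1,\dots$, write $(\Gamma,Q)=(\Gamma_j,Q_j)$ and $\tau=\min\{1,Q/T\}$. Restart Algorithm 1 with
>
> $$\theta=\min\{1,\Gamma/Q\},\quad\epsilon=\min\{1,\Gamma/T\},\quad\beta=\frac{8K\Gamma}{\Lambda(Q)},\quad s(w)=w+\tau.$$
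>
> Take $h\equiv K$ if $i\le2$, $h(w)=K/(w+\epsilon)$ if $i=3$, and $h(w)=K/(\theta(w+\tau))$ if $i=4$. End the epoch after the first round in which its sum of $v_t$ reaches $Q$.

### 5.2 Regret Analysis

**Theorem 10.** Algorithm 2 satisfies the following bounds, up to game-dependent constants. For $i\le2$, it does not use $C$, and the bounds hold for an expected budget. For $i\ge3$, the budget is hard.

| type | stochastic regime, $\Delta_{\min}>0$ | adversarial regime |
|---|---|---|
| $i\le2$ | $\log T/\Delta_{\min}^\alpha+C$ | $T^{\alpha/(\alpha+1)}+C$ |
| $i=3$ | $\log T/\Delta_{\min}^\alpha+C\log T$ | $T^{\alpha/(\alpha+1)}+C\log(2+T/C)$ |
| $i=4$ | $\log T/\Delta_{\min}^2+C\log T/\Delta_{\min}$ | $T^{2/3}+\sqrt{CT}$ |

With the family chosen as in Section 4.1, the adversarial bounds are minimax optimal. The exception is a locally observable game of level 2, which Remark 11 treats. Theorem 13 will show that the factor $\log T$ multiplying $C$ cannot be avoided.

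**Proof.** Consider one epoch, and write $\Lambda=\Lambda(Q)$. Since $\varphi(B+1)\le\Gamma_0$, we have $Q\ge B+1$, and therefore $\Gamma\ge(B+1)\Lambda$. Together with $\Gamma^2\ge Q\Lambda$, this gives $\theta\Gamma\ge\Lambda$. Since $\epsilon\ge\theta\tau$, Lemma 6 yields $s(w_b)m_b\le K/\theta\le\beta/8$ and $\bar m_b\le h(w_b)$. Hence Lemma 7 applies. Within the epoch, $\sum_tv_t\le Q+1\le2Q$.

**[Bounding the penalty and exploration terms]** We have $\int_0^1dw/s(w)=\log(1+1/\tau)\le\Lambda$ and $\sum_t\gamma_t\le(2\theta Q+\epsilon T)/4\le\Gamma$. Both terms are $O(\Gamma)$.

**[Bounding the stability term]** For a local family, $w_bm_b\le K$, so $\xi_t\lesssim(v_t+\tau)/\beta$. Thus $\sum_t\xi_t\lesssim Q\Lambda/\Gamma\le\Gamma$. For a family that is not local, $\xi_t\lesssim v_t/(\theta\beta)$. Thus $\sum_t\xi_t\lesssim\max\{Q\Lambda/\Gamma,\ Q^2\Lambda/\Gamma^2\}\le\Gamma$.

**[Bounding the corruption term]** For $i\le2$, this term is $O(\mathbb EZ_{\mathcal I})$, which sums to $O(C)$ over all epochs. For $i=3$, we have $C\int_0^1h\le KC\Lambda(\Gamma)\le KC\Lambda(C+1)\le K\Gamma$. For $i=4$, we have $C\int_0^1h\le K\max\{C\Lambda,\ CQ\Lambda/\Gamma\}\le K\Gamma$.

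**[Summing over epochs and self-bounding]** Let $j^*$ be the last epoch that is started. If $j^*\ge1$, then $Q_{j^*-1}\le\sum_{t\le T}v_t$. Hence $\Gamma_{j^*}\le\Gamma_0+2\varphi(\sum_tv_t)$ in all cases. Put $\bar Q=\mathbb E\sum_tv_t$. Summing the geometric series and applying Jensen's inequality gives

$$R_T\lesssim C+\Gamma_0+\varphi(\bar Q).\tag{5}$$

The adversarial bounds follow from $\bar Q\le T$.

In the stochastic regime, $p_t\ge q_t/2$ and Lemma 5 give

$$R_T\ge\frac12\,\mathbb E\sum_t\sum_a\pi_{ta}\Delta_a(\nu^*)\ge\frac{\Delta_{\min}\bar Q}4.$$

Put $x=R_T+1$, so that $\bar Q+1\le4x/\Delta_{\min}$. Since $\Lambda(\bar Q+1)\lesssim\log T$, inequality (5) implies

$$x\lesssim C+(B+1)\log T+\sqrt{\frac{x\log T}{\Delta_{\min}}}+\mathbb 1[\alpha=2]\Big(\frac{x^2\log T}{\Delta_{\min}^2}\Big)^{1/3}+\mathbb 1[i=4]\sqrt{\frac{Cx\log T}{\Delta_{\min}}}.$$

Solving for $x$ gives the stochastic bounds. ∎

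**Remark 11.** For a locally observable game of level 2, run Algorithm 2 with the family of type 2. At the first $j$ with $\Gamma_j>R^\circ+P$, switch permanently to the algorithm of Section 4.1. This last epoch costs $O(R^\circ+P)=O(\Gamma_j)$, so (5) still holds. The result has minimax adversarial regret and $O(\log T/\Delta_{\min}^2+C)$ stochastic regret, but it uses $C$.

## 6 Lower Bounds

This section completes the proof of Theorem 4 and establishes the price of BOBW.

**Theorem 12.** In each setting of Table 1, every algorithm has worst-case regret $\Omega(R^\circ+P)$.

**Theorem 13.** Suppose that the level is 3 or 4. There are a constant $c>0$ and distributions $\nu_\pm$ with $\Delta_{\min}>0$, all independent of $T$ and $C$, for which the following holds. Let $\mathcal R_-$ be the regret of an algorithm on uncorrupted i.i.d. outcomes from $\nu_-$.

(a) If the algorithm has adversarial regret at most $\mathcal R$ under the hard budget $C$, then

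$$\mathcal R_-\ge c\,(C+1)\Big\lfloor\log_8\frac{cT}{\mathcal R+C+1}\Big\rfloor.$$

(b) If $\mathcal R_-\le cT$, then an opponent with i.i.d. outcomes from $\nu_+$ and expected budget $C$ forces regret at least $cT\min\{1,C/(1+\mathcal R_-)\}$.

By (a), if $\mathcal R+C\le T^{1-\eta}$ for a fixed $\eta>0$, then $\mathcal R_-\gtrsim\eta(C+1)\log T$ for large $T$. This matches Theorem 10 and contrasts with Proposition 9(b). By (b), a single expected corruption forces regret $T/\mathrm{polylog}(T)$ on any algorithm with polylogarithmic stochastic regret, including those of Tsuchiya et al. (2023).

### 6.1 Construction

Suppose that an edge $e=(a,a')$ has no witness supported on a set $W\supseteq D_e$. By linear algebra, some $\zeta\in\mathbb R^d$ has $u_e^\top\zeta=1$ and is orthogonal to the indicator of $\{x:\Phi_{cx}=\sigma\}$ for all $c\in W$ and all $\sigma$. In particular $\mathbf 1^\top\zeta=0$. Take $\mu$ from Lemma 1(b), and put $\nu_\pm=\mu\pm\delta\zeta$.

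There are $\delta_0,c_0\in(0,1]$ such that the following hold for $0<\delta\le\delta_0$.

- The coordinates of $\nu_\pm$ are at least $c_0$.
- Each action in $W$ has the same feedback law under $\mu$, $\nu_-$ and $\nu_+$.
- Each action outside $N_e$ has gap at least $c_0$ under all three distributions.
- Action $a$ is optimal under $\nu_-$, action $a'$ is optimal under $\nu_+$, and $\Delta_{a'}(\nu_-)=\Delta_a(\nu_+)=\delta$.
- Each action outside $D_e$ has gap at least $c_0\delta$ under $\nu_-$.

The last two statements follow from the third. Indeed, each $c\in N_e$ has $\ell_c=\ell_a-\eta_cu_e$ with $\eta_c\in[0,1]$, and $u_e^\top\nu_\pm=\pm\delta$.

To *disguise* $x_t\sim\nu$ as $\nu'$ means to draw $\tilde x_t\sim\nu'$ by a maximal coupling and to report $\Phi_{c\tilde x_t}$. This corrupts the round with probability $\|\nu-\nu'\|_1/2$. To *cap* an opponent means to stop its corruptions once it has made $C$ of them. If $\mathbb EZ\le(C+1)/4$, Markov's inequality shows that capping changes the interaction with probability at most $1/4$.

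For the next two lemmas, choose $e$ and $W$ as follows. At level 3 or 4, take an edge with no witness on $W=W_e^2$. At level 2, take an edge with no witness on $W=W_e^1$. Fix an algorithm, and let $\mathcal R_-$ be its regret on uncorrupted i.i.d. outcomes from $\nu_-$. Call $\delta\in(0,\delta_0]$ *admissible* if the level is at least 3, or if $\delta^2\mathcal R_-\le c_1$ for a sufficiently small constant $c_1$. Put $K_0=8\|\zeta\|_1$.

**Lemma 14.** Let $\delta$ be admissible and $0\le n<n'\le T$. Let $y$ be the expected number of rounds in $(n,n']$ with $A_t\notin D_e$, under uncorrupted $\nu_-$. There is an opponent that draws outcomes from $\nu_-$ up to round $n$ and from $\nu_+$ afterwards, and that has the following properties. First, $\mathbb EZ\le K_0\delta y$. Second, with probability at least $3/4$, at most $8y$ rounds in $(n,n']$ have $A_t\notin D_e$.

**Proof.** In each round of $(n,n']$ with $A_t\notin\overline{D_e}$, disguise the outcome as $\nu_-$. The opponent can recognize these rounds from the block.

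Compare the learner's history up to round $n'$ with its history under uncorrupted $\nu_-$. The feedback laws differ only for actions in $\overline{D_e}\setminus W$. At level 3 or 4, this set is empty. At level 2, it is disjoint from $N_e$, so its actions are played at most $\mathcal R_-/c_0$ times in expectation under $\nu_-$. Each such play contributes $O(\delta^2)$ to the Kullback–Leibler divergence. For small $c_1$, the chain rule and Pinsker's inequality therefore bound the total variation distance between the two histories by $1/8$.

Under uncorrupted $\nu_-$, the probability of more than $8y$ plays outside $D_e$ in $(n,n']$ is at most $1/8$. Under the attack, it is therefore at most $1/4$.

Finally, stop disguising after $\lfloor8y\rfloor$ disguised rounds. This changes nothing on the event that there are at most $8y$ such plays, and it gives $\mathbb EZ\le8y\delta\|\zeta\|_1$. ∎

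**Lemma 15.** There is a game-dependent $c>0$ such that the following hold for every admissible $\delta$.

(a) If the adversarial regret under the hard budget $C$ is at most $\mathcal R$, then

$$\mathcal R_-\ge c\,(C+1)\Big\lfloor\log_8\frac{\delta T}{2(\mathcal R+C+1)}\Big\rfloor.$$

(b) If $\mathcal R_-\le c\delta T$, then an opponent with i.i.d. outcomes from $\nu_+$ and expected budget $C$ forces regret at least $c\delta T\min\{1,C/(1+\mathcal R_-)\}$.

**Proof.** (a) Put $n_0=\lceil(\mathcal R+C+1)/\delta\rceil$ and $c_2=\min\{1/8,\ 1/(4K_0)\}$. We claim that every window $(n,8n]$ with $n_0\le n\le T/8$ has $y\ge c_2(C+1)/\delta$.

Suppose not. Then $8y\le n$, and the opponent of Lemma 14 has $\mathbb EZ\le(C+1)/4$. Cap this opponent. With probability at least $1/2$, the learner plays in $D_e$ in at least $6n$ rounds of the window.

Now compare the learner with $a'$. Each of the first $n$ rounds contributes at least $-\delta$ to the expected regret. Each later round contributes $\mathbb E\Delta_{A_t}(\nu_+)\ge0$. The regret is thus at least $-\delta n+3\delta n>\mathcal R$, a contradiction.

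Each window therefore contributes at least $c_0\delta y\ge c_0c_2(C+1)$ to $\mathcal R_-$. Summing over the windows with $n=8^jn_0$ and using $n_0\le2(\mathcal R+C+1)/\delta$ proves (a).

(b) Apply Lemma 14 to $(0,T]$. Here $y\le\mathcal R_-/(c_0\delta)$, so $8y\le T/2$ when $c\le c_0/16$. The attack forces regret at least $3\delta T/8$, and it has $\mathbb EZ\le K_0\mathcal R_-/c_0$. Run it with probability $\min\{1,\ c_0C/(K_0(1+\mathcal R_-))\}$, and otherwise leave the outcomes from $\nu_+$ uncorrupted. This respects the expected budget, and the uncorrupted branch has nonnegative regret. ∎

### 6.2 Proofs of the Lower Bounds

**Proof of Theorem 13.** Apply Lemma 15 with $\delta=\delta_0$. ∎

**Proof of Theorem 12.** Let $\mathcal R$ be the worst-case regret in the setting considered. The classical bound gives $\mathcal R\gtrsim R^\circ$, so assume $C\ge1$. The first two steps use stochastic outcomes and a hard budget, and hence apply to every column of Table 1.

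**[All levels]** Take $\nu$ and $\nu'$ in the interiors of two different cells. Then $\Delta_c(\nu)+\Delta_c(\nu')\gtrsim1$ for every action $c$. Disguise $\nu'$ as $\nu$ in the first $C$ rounds. The actions in these rounds have the same law as under uncorrupted $\nu$, so the two regrets sum to $\Omega(C)$. Hence $\mathcal R\gtrsim C$.

**[Level 4]** Use the construction with an edge that has no witness on $W=\overline{N_e}$. Under either of $\nu_\pm$, disguise the outcome as $\mu$ whenever $A_t\notin W$. The learner's history then has exactly its law under uncorrupted $\mu$. Under that law, actions outside $N_e$ are played at most $\mathcal R/c_0$ times in expectation. Thus $\mathbb EZ\le K_0\delta\mathcal R/c_0$. Choose $\delta=\min\{\delta_0,\ c_0C/(4K_0\mathcal R)\}$, so that $\mathbb EZ\le C/4$.

Every action $c$ satisfies

$$\Delta_c(\nu_+)+\Delta_c(\nu_-)\ge(\ell_c-\ell_{a'})^\top\nu_++(\ell_c-\ell_a)^\top\nu_-=2\Delta_c(\mu)+\delta\ge\delta.$$

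So for one of the two signs, $\sum_t\Delta_{A_t}(\nu_\pm)\ge\delta T/2$ with probability at least $1/2$. After capping, this probability is at least $1/4$. Hence $\mathcal R\ge\delta T/8\gtrsim\min\{T,\ CT/\mathcal R\}$, which gives $\mathcal R\gtrsim\sqrt{CT}$.

**[Levels 2 and 3, expected budget]** Take $\delta=\delta_0$ at level 3, and $\delta=\min\{\delta_0,\sqrt{c_1/\mathcal R}\}=\Theta(\mathcal R^{-1/2})$ at level 2. Both choices are admissible, since $\mathcal R_-\le\mathcal R$.

Either $\mathcal R>c\delta T$ or Lemma 15(b) applies. Because $\mathcal R\gtrsim C\ge1$, both cases give $\mathcal R^2\gtrsim\delta CT$. This is $\mathcal R\gtrsim\sqrt{CT}$ at level 3, and $\mathcal R\gtrsim(CT)^{2/5}$ at level 2.

**[Levels 2 and 3, hard budget, adversarial regime]** Take $\delta$ as in the previous step, and put $x=\mathcal R/C\gtrsim1$. Let $Y=T/C$ at level 3 and $Y=T^{2/3}/C$ at level 2. Then $\delta T/(\mathcal R+C+1)$ is of order $Y/x$ and $(Y/x)^{3/2}$, respectively.

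Lemma 15(a) gives $\log Y\le O(x)+\log x+O(1)=O(x)$. Together with $x\gtrsim1$, this yields $\mathcal R\gtrsim C\log(2+Y)$. ∎

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

(a) The cells of $\Pi$ are the maximal regions of linearity of the concave function $\nu\mapsto\min_c\ell_c^\top\nu$. They therefore form a polyhedral subdivision of $\mathcal P_d$. Each facet of a cell either lies on the boundary of $\mathcal P_d$ or is shared with another cell, which gives the stated inequalities.

(b) Take $\mu$ in the relative interior of $\mathcal C_a\cap\mathcal C_{a'}$. This facet separates two full-dimensional cells, so $\mu$ has full support. Every action in $N_e$ is optimal at $\mu$.

Conversely, let $c$ be optimal at $\mu$. Then $\nu\mapsto(\ell_c-\ell_a)^\top\nu$ is nonnegative on the facet and zero at $\mu$, so it vanishes on the facet. Thus $\ell_c=\ell_a-\eta u_e$ for some $\eta$. Optimality of $a$ and $a'$ in the interiors of their cells forces $\eta\in[0,1]$.

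(c) By (a), $(\ell_a-\ell_b)^\top\nu\le0$ whenever $\nu\ge0$ and $u_e^\top\nu\le0$ for all $e$ leaving $a$. Farkas' lemma gives the claim.

(d) First suppose that $\nu=\nu'$. Choose $\tilde\nu$ in the interior of $\mathcal C_b$, so close to $\nu$ that every action suboptimal at $\nu$ is worse than $a$ at $\tilde\nu$. By (a), every action in $\Pi\setminus\{b\}$ has a neighbor that is strictly better at $\tilde\nu$. Following such neighbors from $a$ leads to $b$ through actions that are optimal at $\nu$.

In general, the cells form a finite closed cover of the connected set $[\nu,\nu']$. So there is a chain of cells from $\mathcal C_a$ to $\mathcal C_b$ in which consecutive cells intersect on the segment. Apply the first case at each intersection. ∎

### A.2 Proof of Lemma 5

By stationarity, the flow into each $a\in\Pi$ equals the flow out of it, and both are at most $\pi_a$. This balance gives $\sum_eF_eu_e=0$.

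The total flow out of the vertices other than $a$ is at most $1-\pi_a$. This total includes the flow into $a$, which equals the flow out of $a$. Hence $v\le2(1-\pi_a)$.

For each edge $e=(a,a')$ and each $c\in N_e$, write $\ell_c=(1-\eta)\ell_a+\eta\ell_{a'}$. Assign mass $F_e/(4k)$ to $c$, taking a fraction $1-\eta$ of it from $\pi_a$ and the rest from $\pi_{a'}$. Vertex $a$ gives up at most a quarter of the sum of its inflow and outflow, which is at most $\pi_a/2$. Spread its remaining mass uniformly over $\{c:\ell_c=\ell_a\}$. These transfers preserve the mean loss vector and give the stated lower bounds. ∎

### A.3 Proof of Lemma 6

Write $\vartheta_{eb}=\pi_e\kappa_{eb}$, so that $\vartheta_{eb}\le\bar\kappa\pi_e\le\bar\kappa$ and $w_b\vartheta_{eb}\le\bar\kappa F_e$. The fixed witnesses are bounded. Hence $M_{bc}\lesssim\sum_e\vartheta_{eb}$, where the sum is over the edges with $g_e(c,\cdot)\ne0$. This proves the bounds on $M_b$ and $\sum_bw_bM_b$.

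By (1) and Lemma 5,

$$\begin{aligned}(\theta w_b+\epsilon)\,\vartheta_{eb}&\le\bar\kappa(\theta v+\epsilon)\le4k\bar\kappa\,p_c&&\text{for all }c,\\(w_b+\epsilon)\,\vartheta_{eb}&\le\bar\kappa(F_e+\epsilon)\le8k\bar\kappa\,p_c&&\text{for }c\in N_e,\\\vartheta_{eb}&\le\bar\kappa\pi_e\le4k\bar\kappa\,p_c&&\text{for }c\in D_e.\end{aligned}$$

The first two lines give the bounds on $m_b$. For a family of type 3, each block that meets the support of $g_e$ contains an action of $N_e$. For type 1 or 2, each such block contains an action of $D_e$. Applying the second or third line to that action gives the bounds on $\bar m_b$. ∎

### A.4 Proof of Lemma 7

Number the rounds of $\mathcal I$ as $1,\dots,n$. Put $I=\int_0^1dw/s(w)$, $H=\int_0^1h$ and $\Psi(X)=\int_0^Xf$. Then $\Psi(X)\ge X$ and $\Psi(X)\ge-\beta I$. We track the potential $\sum_b\Psi(S_{tb}+2B\rho_{tb})$, which starts at zero.

**[Increase due to the bonus]** Since $f$ is nondecreasing, replacing $\rho_{t-1,b}$ by $\rho_{tb}$ increases the potential by at most $2Bw_{tb}(\rho_{tb}-\rho_{t-1,b})$. Whenever this is positive, $\rho_{tb}=h(w_{tb})$. So the rectangles $[0,w_{tb}]\times(\rho_{t-1,b},\rho_{tb}]$ are disjoint over $t$ and lie under the graph of $h$. The total increase over all $t$ and $b$ is therefore at most $2kBH$.

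**[Increase due to the estimator]** Let $w=f(X)$ and $|r|\le\beta/(8s(w))$, as guaranteed by (4). Wherever $f\le2w$, we have $|(\log f)'|\le4s(w)/\beta$. Since $\exp(1/2)<2$, it follows that $f\le2w$ throughout the interval between $X$ and $X+r$. On this interval $|f'|\le8ws(w)/\beta$ almost everywhere, and so

$$\Psi(X+r)-\Psi(X)\le\chi_w(r):=wr+\frac{4ws(w)r^2}\beta,\qquad|\chi_w(r)|\le\frac32w|r|.$$

Summing both kinds of increase and using the two lower bounds on $\Psi$ gives, on every sample path,

$$S_{na}+2B\rho_{na}\le k\beta I+2kBH+\sum_{t,b}\chi_{w_{tb}}(r_{tb}).\tag{6}$$

**[Removing the corruptions]** Let $r^\circ_{tb}$ be the value of (2) with the truthful symbol $\Phi_{A_tx_t}$. Let $\mathbb E'_t$ denote expectation conditional on the past, $x_t$, the block of $A_t$, $z_t$ and $\tilde\Phi_t$. Under this conditioning, $A_t$ follows $p_t$ restricted to its block. Hence $\mathbb E'_t|r_{tb}|$ and $\mathbb E'_t|r^\circ_{tb}|$ are both at most $\bar m_{tb}\le h(w_{tb})$.

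The two estimates agree when $z_t=0$. Also $wh(w)\le H$, because $h$ is nonincreasing. Therefore

$$\mathbb E'_t[r^\circ_{ta}-r_{ta}]\le2z_t\rho_{ta},\qquad\mathbb E'_t\big[\chi_{w_{tb}}(r_{tb})-\chi_{w_{tb}}(r^\circ_{tb})\big]\le3z_tH.$$

Given only the past and $x_t$, the variable $r^\circ_{tb}$ has mean $y_{tb}(x_t)$ and second moment at most $m_{tb}M_{tb}$. By the identity in (3), the conditional mean of $\sum_b\chi_{w_{tb}}(r^\circ_{tb})$ is thus at most $\xi_t$. By the inequality in (3), the expected regret is at most $\mathbb E\sum_t(r^\circ_{ta}+\gamma_t)$.

Combining these facts with (6) and $\rho_{ta}\le\rho_{na}$ bounds the regret by

$$k\beta I+\mathbb E\Big[\sum_t(\gamma_t+\xi_t)+k(2B+3Z_{\mathcal I})H+2(Z_{\mathcal I}-B)\rho_{na}\Big].$$

If $Z_{\mathcal I}\le B=C$, the last term is nonpositive. If $B=0$, use $H\le h(0)$ and $\rho_{na}\le h(0)$. ∎

### A.5 Proof of Proposition 9

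We use phased elimination in the style of Bartók et al. (2011). Put $\delta_j=2^{-j}$ and $\mathcal N_1=\mathcal P_d$. An edge $(a,a')$ is *active* in phase $j$ if $\mathcal C_a\cap\mathcal C_{a'}$ meets $\mathcal N_j$. If no edge is active, Lemma 1(d) shows that the convex set $\mathcal N_j$ meets only one cell of $\Pi$, and the learner plays that action until the end.

Otherwise, for each active edge $e$, the learner plays $n_j$ rounds from

$$p^e=(1-\gamma)\,\mathrm{Unif}(N_e)+\gamma\,\mathrm{Unif}([k]).$$

Let $\hat u_e$ be the average of $Y_t=g_e(A_t,\sigma_t)/p^e_{A_t}$ over these rounds. For a sufficiently large constant $K_1\ge1$, set

$$\mathcal N_{j+1}=\{\nu\in\mathcal N_j:\ |u_e^\top\nu-\hat u_e|\le K_1\delta_j\text{ for all active }e\}.$$

If this set is empty, keep $\mathcal N_j$ instead.

For (a), take $n_j=\lceil(C+R^\circ)/\delta_j\rceil$. In a locally observable game, use a local family and $\gamma=0$. Otherwise use a family of type 3 and $\gamma=T^{-1/3}/2$. For (b), use any family, $\gamma=1$ and $n_j=\lceil C/\delta_j+K_2\delta_j^{-2}\log T\rceil$, with $K_2$ sufficiently large.

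**[Concentration]** In all cases, each block that meets the support of $g_e$ has probability at least $1/(2k)$. Let $Y_t^\circ$ be the truthful version of $Y_t$, and put $b_t=\mathbb E'_t[Y_t-Y^\circ_t]$. As in Appendix A.4, $|b_t|\lesssim z_t$. Hence the sum of $|b_t|$ over the $n_j$ rounds is $O(C)=O(n_j\delta_j)$.

The variables $Y_t-b_t-u_e^\top\nu^*$ are martingale differences. Their magnitudes and conditional variances are $O(V)$, where $V=(R^\circ)^2/T$ in (a) and $V=1$ in (b). By the inequality of Freedman (1975), their average exceeds $\delta_j$ in absolute value with probability at most $2\exp(-cn_j\delta_j^2/V)$, for a constant $c>0$.

Call a completed phase *bad* if $|\hat u_e-u_e^\top\nu^*|>K_1\delta_j$ for some active $e$. Then phase $j$ is bad with probability $O(\exp(-c\delta_jT/R^\circ))$ in (a), and $O(T^{-2})$ in (b).

**[Gaps of the remaining actions]** Suppose that no phase before $j$ is bad, so that $\nu^*\in\mathcal N_j$. Let $a\in\Pi$ be optimal at some $\nu\in\mathcal N_j$. For $j\ge2$, Lemma 1(d) joins $a$ to $a^*$ by at most $k$ edges that were active in phase $j-1$. Therefore

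$$\Delta_a(\nu^*)\le(\ell_a-\ell_{a^*})^\top(\nu^*-\nu)\le4kK_1\delta_j.\tag{7}$$

For $j=1$, the bound $\Delta_a(\nu^*)\le4kK_1\delta_1$ is trivial. The sets $\mathcal N_j$ are nested, so (7) also applies to every action of $\Pi$ whose cell meets a later set.

**[Proof of (a)]** A round spent on $e=(a,a')$ costs at most $\gamma+\Delta_e$, where $\Delta_e=\max\{\Delta_a(\nu^*),\Delta_{a'}(\nu^*)\}$. The terms $\gamma$ sum to at most $R^\circ$.

In the phases up to and including the first bad one, (7) shows that $e$ is active only if $\Delta_e\le4kK_1\delta_j$. The sum of $n_j\Delta_e$ over these phases is bounded by a geometric series and is $O(C+R^\circ)$. A commitment made before any bad phase is to an optimal action.

If $j$ is the first bad phase, (7) bounds the further cost of the later rounds by $O(\delta_jT)$. In expectation, this contributes

$$O\Big(\sum_j\delta_jT\exp(-c\delta_jT/R^\circ)\Big)=O(R^\circ).$$

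**[Proof of (b)]** There are at most $T$ phases, so bad phases contribute $O(1)$ in expectation. If there is no bad phase, (7) shows that no edge is active once $4kK_1\delta_j<\Delta_{\min}$. The learner therefore commits to $a^*$ within $O(C/\Delta_{\min}+\log T/\Delta_{\min}^2)$ rounds. ∎
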